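\documentclass[10pt]{article}
\usepackage[margin=1.15in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\Min}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{ADMM Follows the Exact Proximal Method of Multipliers\\ on Every Convex Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADM or ADMM) replaces a joint minimization over two blocks of variables by a single sweep through the blocks. The sweep is much cheaper. How many extra iterations does it cost?

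We compare ADM with the exact, unsplit proximal method of multipliers, with an explicit proximal term. On every convex problem, the two methods started at the same point stay within distance $7r$ of each other at all iterations, where $r$ is the length of the first ADM step. We assume neither smoothness, nor strong convexity, nor that a solution exists. It follows that if either method reaches relative accuracy $\eps$ in $N$ iterations, then the other reaches $2\eps$ in $N+O(\eps^{-2})$ iterations, with an absolute constant, however large $N$ is. The tracking bound covers linearized ADM and, with other constants, the Chambolle--Pock algorithm and every relaxation parameter in $(0,2)$. It fails for any other weight on the proximal term, and it fails for general monotone operators.

As an application, we compare the twelve ADM algorithms that Yan and Yin list for minimizing $u(\xi)+v(C\xi)$. For invertible $C$ they fall into exactly three complexity classes. Each class can be quadratically faster than both others, and no larger gap occurs when $C$ is well conditioned.
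\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADM or ADMM) \cite{GM75,GM76} solves
\begin{equation}\tag{P1}\label{P1}
\Min_{x,y}\ f(x)+g(y)\quad\text{subject to}\quad Ax+By=b,
\end{equation}
where $f$ and $g$ are convex and may be nonsmooth. With a parameter $\lambda>0$, its $k$th iteration is
\begin{enumerate}
\item $y_k\in\argmin_y\ g(y)+(2\lambda)^{-1}\|Ax_{k-1}+By-b+\lambda z_{k-1}\|^2$,
\item $x_k\in\argmin_x\ f(x)+(2\lambda)^{-1}\|Ax+By_k-b+\lambda z_{k-1}\|^2$,
\item $z_k=z_{k-1}+\lambda^{-1}(Ax_k+By_k-b)$.
\end{enumerate}
The augmented Lagrangian method (ALM) minimizes over $(x,y)$ jointly instead. Rockafellar's proximal method of multipliers (PMM) \cite{Roc76} also minimizes jointly, after adding a proximal term. A joint minimization involves $f$ and $g$ together, and it usually needs an iterative solver of its own.

\subsection{What does splitting cost?}
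ADM was introduced as a cheap approximation of ALM, so one expects it to pay for its simple subproblems with more iterations. This picture has been hard to make precise. One sweep can end far from the joint minimizer, and Eckstein and Yao \cite{EY15} found that ADM behaves quite differently from approximate versions of ALM.

Yan and Yin \cite{YY} gave a structural reason to doubt the picture. They proved that ADM produces the same iterates on a problem and on its dual, a symmetry that ALM lacks. When $f$ or $g$ is quadratic, they also proved that the order of the two updates is immaterial. If some unsplit method stands behind ADM, it should therefore be self-dual and have no update order. Is there such a method? How much faster than ADM can it be?

\subsection{Contributions}
Replace steps 1 and 2 above by the exact joint minimization
\begin{equation}\label{joint}
(x_k,y_k)\in\argmin_{x,y}\ f(x)+g(y)+\frac1{2\lambda}\|Ax+By-b+\lambda z_{k-1}\|^2+\frac1{2\lambda}\|Ax-Ax_{k-1}\|^2 .
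\end{equation}
This is an instance of PMM. Measure distances by $(\lambda^{-1}\|Ax\|^2+\lambda\|z\|^2)^{1/2}$, as is usual for ADM. Let $w_k$ and $W_k$ be the iterates of ADM and of this PMM from a common starting point, and let $r=\|w_1-w_0\|$. Our main result, Theorem~\ref{thm:main}, states that for all convex $f$ and $g$,
\[
\sup_k\|w_k-W_k\|\le 7r,\qquad \sum_{k\ge1}\|(w_k-w_{k-1})-(W_k-W_{k-1})\|^2\le 100r^2 .
\]

These bounds say the most on hard problems. There the solution is many step lengths away, and nonexpansiveness bounds $\|w_k-W_k\|$ only by a multiple of $kr$ or of the distance to the solution. The theorem shows that the errors of the sweeps never accumulate. Up to a small change in the tolerance, the iteration counts of the two methods differ by an \emph{additive} constant that does not depend on the problem (Corollaries~\ref{cor:res} and~\ref{cor:dist}). Thus any large advantage of ALM over ADM comes from omitting the last term of \eqref{joint}, and not from minimizing jointly.

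We prove the theorem for the semi-proximal ADM of \cite{FPST} with unit multiplier step. This includes linearized ADM and the algorithm of Chambolle and Pock \cite{CP11}, which therefore follows the fully implicit proximal point method with the same step sizes. We also treat relaxed Peaceman--Rachford splitting (RPRS), that is, under- and over-relaxed ADM. Finally, we answer the question in \cite{YY} of how the twelve ADM algorithms for $u(\xi)+v(C\xi)$ compare, in terms of iteration complexity and for invertible $C$.

The closest earlier result that we know is due to Chen, Li, Sun, and Toh \cite{CLST}. They identify ADM with an inexact proximal ALM when the objective of one block is \emph{linear}, using a proximal term designed to decouple the blocks. They also note that the view of ADM as an approximate ALM had not been quantified before. For general $f$ and $g$, ADM is a proximal point method for an auxiliary operator \cite{EB92}, and the Chambolle--Pock algorithm is one in a metric with off-diagonal blocks \cite{HY12}. These results rewrite the split iteration; they do not compare it with an unsplit one. The frameworks of \cite{MS13,ST14,LY23} give split and unsplit methods worst-case bounds of the same order, which does not relate their behavior on a given problem. For smooth saddle-point problems, \cite{MOP,Lu} compare explicit methods with the proximal point method through the error of one step.

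Our proof uses several known tools: the monotonicity of ADM step lengths \cite{HY15}, the transport of subgradients to $\eps$-subgradients \cite{HUL}, and the basic inequality of hybrid proximal extragradient methods \cite{SS99}. Bounding a discretization error by a sum of convexity gaps is in the spirit of \cite{NSV}. The new step is Lemma~\ref{lem:avg}. It shows that a particular moving average of the ADM iterates is an inexact PMM run whose \emph{total} squared error is $O(r^2)$.

\subsection{Organization}
Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} proves the main theorem, derives the iteration counts, and gives two examples that mark its limits. Sections~\ref{sec:cp} and~\ref{sec:rprs} treat the Chambolle--Pock algorithm and RPRS. Section~\ref{sec:twelve} compares the twelve algorithms.

\section{Notation, definitions, and assumptions}\label{sec:not}
All spaces are real Hilbert spaces, and all linear maps are bounded. Subscripts count iterations, and $\delta x_k=x_k-x_{k-1}$. We write $\iota$ for an indicator function, $f^*$ for a conjugate, $\gph$ for a graph, and $\prox_f=(I+\partial f)^{-1}$. The relation $c\in\partial_\eps g(y)$ means that $g(y')\ge g(y)+\ip{c}{y'-y}-\eps$ for all $y'$.

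Let $P$ and $Q$ be self-adjoint and positive semidefinite. The classical ADM has $P=0$ and $Q=0$. Write $\|x\|_P^2=\ip{x}{Px}$, and set
\[
S=P+\lambda^{-1}A^*A,\qquad M=\operatorname{diag}(S,Q,\lambda I).
\]
Triples $w=(x,y,z)$ are always measured in the seminorm $\|w\|^2=\ip{w}{Mw}$. Define
\[
T_\eps(w)=\big(\partial f(x)+A^*z,\ \ \partial_\eps g(y)+B^*z,\ \ b-Ax-By\big).
\]
The set of saddle points of \eqref{P1} is $\cW=T_0^{-1}(0)$. The linear part of $T_\eps$ is skew, so the subgradient inequalities give
\begin{equation}\label{mono}
\ip{t-t'}{w-w'}\ge-\eps\qquad\text{for } t\in T_\eps(w),\ t'\in T_0(w').
\end{equation}

\begin{assumption}
All objective functions are proper, closed, and convex.
\end{assumption}
\begin{assumption}\label{as:sub}
The subproblems of Algorithms~\ref{alg:adm} and~\ref{alg:pmm} below have minimizers.
\end{assumption}
\begin{definition}
A \emph{run} of an algorithm is a sequence that it generates from any starting point, with any choice of minimizers.
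\end{definition}
We do not assume that $\cW\neq\emptyset$ unless we say so.

\section{Approximate equivalence of ADM and PMM}\label{sec:main}
The two methods are given in Algorithms~\ref{alg:adm} and~\ref{alg:pmm}. We write $w_k=(x_k,y_k,z_k)$ and $W_k=(X_k,Y_k,Z_k)$.

\begin{algorithm}[H]
\caption{ADM on \eqref{P1}}\label{alg:adm}
\begin{algorithmic}
\FOR{$k=1,2,\dots$}
\STATE $y_k\in\argmin_y\ g(y)+(2\lambda)^{-1}\|Ax_{k-1}+By-b+\lambda z_{k-1}\|^2+\frac12\|y-y_{k-1}\|_Q^2$
\STATE $x_k\in\argmin_x\ f(x)+(2\lambda)^{-1}\|Ax+By_k-b+\lambda z_{k-1}\|^2+\frac12\|x-x_{k-1}\|_P^2$
\STATE $z_k=z_{k-1}+\lambda^{-1}(Ax_k+By_k-b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Exact PMM on \eqref{P1}}\label{alg:pmm}
\begin{algorithmic}
\FOR{$k=1,2,\dots$}
\STATE $(X_k,Y_k)\in\argmin_{x,y}\ f(x)+g(y)+(2\lambda)^{-1}\|Ax+By-b+\lambda Z_{k-1}\|^2$
\STATE \hspace{4cm}$+\frac12\|x-X_{k-1}\|_S^2+\frac12\|y-Y_{k-1}\|_Q^2$
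\STATE $Z_k=Z_{k-1}+\lambda^{-1}(AX_k+BY_k-b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[ADM follows PMM]\label{thm:main}
Let $(w_k)$ and $(W_k)$ be runs of Algorithms~\ref{alg:adm} and~\ref{alg:pmm} with $w_0=W_0$, and let $r=\|w_1-w_0\|$. Then
\[
\sup_{k\ge0}\|w_k-W_k\|\le7r,\qquad \sum_{k\ge1}\|\delta w_k-\delta W_k\|^2\le100r^2 .
\]
\end{theorem}

Multiplying $f,g,P,Q$ and the multipliers by $\lambda$ turns the parameter into $1$ and multiplies all squared distances by $\lambda$. We therefore take $\lambda=1$ in the proofs of this section. Set $x_{-1}=x_0$ and
\[
\zeta_k=z_k-A\delta x_k\qquad(k\ge0).
\]
Then $\zeta_0=z_0$ and $\zeta_{k+1}=z_k+Ax_k+By_{k+1}-b$. For $k\ge1$, the optimality conditions of Algorithm~\ref{alg:adm} are
\begin{subequations}\label{opt}
\begin{align}
a_k&:=-A^*z_k-P\delta x_k=-A^*\zeta_k-S\delta x_k\in\partial f(x_k),\label{opta}\\
c_k&:=-B^*\zeta_k-Q\delta y_k\in\partial g(y_k),\label{optb}\\
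\delta z_k&=Ax_k+By_k-b,
\end{align}
\end{subequations}
and those of Algorithm~\ref{alg:pmm} are
\begin{equation}\label{optP}
-M\delta W_k\in T_0(W_k).
\end{equation}
We will use the nonnegative quadratic form
\begin{equation}\label{form}
[w]^2=\|z-Ax\|^2+\|x\|_P^2+\|y\|_Q^2=\|w\|^2-2\ip{Ax}{z}.
\end{equation}
The proof needs three lemmas. The first is the standard energy identity.

\begin{lemma}\label{lem:energy}
Let bars denote differences between two runs of ADM. For $k\ge1$,
\begin{equation}\label{energy}
\|\bar w_{k-1}\|^2-\|\bar w_k\|^2=2\ip{\bar x_k}{\bar a_k}+2\ip{\bar y_k}{\bar c_k}+[\delta\bar w_k]^2,
\end{equation}
and all three terms on the right are nonnegative.
\end{lemma}
\begin{proof}
Substituting $B\bar y_k=\delta\bar z_k-A\bar x_k$ and $\bar\zeta_k=\bar z_k-A\delta\bar x_k$, we obtain from \eqref{opt}
\[
\ip{\bar x_k}{\bar a_k}+\ip{\bar y_k}{\bar c_k}=-\ip{\bar w_k}{M\delta\bar w_k}+\ip{A\delta\bar x_k}{\delta\bar z_k}.
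\]
Now use $-2\ip{\bar w_k}{M\delta\bar w_k}=\|\bar w_{k-1}\|^2-\|\bar w_k\|^2-\|\delta\bar w_k\|^2$ and \eqref{form}. The signs follow from the monotonicity of $\partial f$ and $\partial g$.
\end{proof}

Next we compare a run with its own shifts. For $k,l\ge1$, let
\begin{equation}\label{mkl}
m_{k,l}=\ip{x_k-x_l}{a_k-a_l}+\ip{y_k-y_l}{c_k-c_l},
\end{equation}
which is a sum of two nonnegative terms.

\begin{lemma}\label{lem:lag}
The step lengths $\|\delta w_k\|$ are nonincreasing. For every $j\ge1$,
\begin{equation}\label{lag}
\sum_{k\ge1}\big(2m_{k,k+j}+[\delta w_{k+j}-\delta w_k]^2\big)\le\|w_j-w_0\|^2\le j^2r^2 .
\end{equation}
Moreover, $\sum_{k\ge2}\|A\delta^2x_k\|^2\le5r^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:energy} to the runs $(w_{k+j})_k$ and $(w_k)_k$. The case $j=1$ shows that the step lengths do not increase, and summing over $k$ gives \eqref{lag}.

Let $k\ge3$. By the parallelogram law for the bilinear pairing,
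\[
\ip{\delta^2x_k}{\delta^2a_k}=2\ip{\delta x_k}{\delta a_k}+2\ip{\delta x_{k-1}}{\delta a_{k-1}}-\ip{x_k-x_{k-2}}{a_k-a_{k-2}}\ge-m_{k-2,k}.
\]
Since $\delta^2a_k=-A^*\delta^2z_k-P(\delta^2x_k-\delta^2x_{k-1})$, this yields
\[
2\ip{A\delta^2x_k}{\delta^2z_k}\le2m_{k-2,k}+\|\delta^2x_{k-1}\|_P^2-\|\delta^2x_k\|_P^2 .
\]
By \eqref{form}, $\|A\delta^2x_k\|^2\le[\delta^2w_k]^2+2\ip{A\delta^2x_k}{\delta^2z_k}$. Sum over $k\ge3$, use \eqref{lag} with $j=1,2$, and add the term $k=2$:
\[
\sum_{k\ge2}\|A\delta^2x_k\|^2\le r^2+\|w_2-w_0\|^2+\|\delta^2x_2\|_S^2 .
\]
The last two terms total at most $\|w_2-w_0\|^2+\|\delta^2w_2\|^2=2\|\delta w_1\|^2+2\|\delta w_2\|^2\le4r^2$.
\end{proof}

By \eqref{opt}, the sequence $(x_k,y_k,\zeta_k)$ satisfies \eqref{optP} except for a defect $A\delta^2x_k$ in the last component. Lemma~\ref{lem:lag} shows that the defects are square summable. The usual theory of inexact proximal steps needs a bound on the sum of their norms, which the lemma does not give. The next lemma removes the defects exactly by averaging.

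\begin{lemma}\label{lem:avg}
Let $\hat y_0=y_1$ and $\hat\zeta_0=z_0$, and for $k\ge1$ let
\[
\hat y_k=\tfrac12(\hat y_{k-1}+y_{k+1}),\qquad \hat\zeta_k=\tfrac12(\hat\zeta_{k-1}+\zeta_{k+1}).
\]
Put $\hat w_k=(x_k,y_k,\hat\zeta_k)$, $\tilde w_k=(x_k,\hat y_k,\zeta_k)$, and $E_k=\tilde w_k-\hat w_k$. There are $\eps_k\ge0$ such that
\begin{equation}\label{hpe}
-M\delta\hat w_k\in T_{\eps_k}(\tilde w_k)\quad(k\ge1),\qquad
\sum_{k\ge1}2\eps_k\le4r^2,\qquad \sum_{k\ge1}\|E_k\|^2\le12r^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Part 1: the inclusion.} Its first component is \eqref{opta}. Define
\[
\eps_k=g(\hat y_k)-g(y_k)-\ip{c_k}{\hat y_k-y_k}\ge0 .
\]
Then \eqref{optb} gives $c_k\in\partial_{\eps_k}g(\hat y_k)$, which is the second component. For the third, we claim that
\begin{equation}\label{third}
Ax_k+B\hat y_k-b=\zeta_{k+1}-\hat\zeta_k\qquad(k\ge0).
\end{equation}
This holds at $k=0$. For $k\ge1$, twice the left side at $k$ minus the left side at $k-1$ equals
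\[
A\delta x_k+(Ax_k+By_{k+1}-b)=A\delta x_k+\zeta_{k+1}-z_k=\zeta_{k+1}-\zeta_k .
\]
The same combination of right sides also equals $\zeta_{k+1}-\zeta_k$, so \eqref{third} follows by induction. Since $\zeta_{k+1}-\hat\zeta_k=\delta\hat\zeta_k$ for $k\ge1$, the third component holds.

\emph{Part 2: the sum of the $\eps_k$.} The point $\hat y_k=2^{-k}y_1+\sum_{l=2}^{k+1}2^{l-k-2}y_l$ is a convex combination. In it $y_{k+1}$ has weight $\frac12$, and $y_{k-j}$ has weight at most $2^{-j-1}$. Because $c_l\in\partial g(y_l)$,
\[
g(y_l)-g(y_k)-\ip{c_k}{y_l-y_k}\le\ip{c_l-c_k}{y_l-y_k}\le m_{k,l}.
\]
Jensen's inequality therefore gives $\eps_k\le\frac12m_{k,k+1}+\sum_{j=1}^{k-1}2^{-j-1}m_{k-j,k}$. By \eqref{lag},
\[
\sum_{k\ge1}2\eps_k\le\Big(\frac12+\sum_{j\ge1}2^{-j-1}j^2\Big)r^2=\frac72r^2 .
\]

\emph{Part 3: the sum of the $\|E_k\|^2$.} Write $E_k=(0,n_k,e_k)$, where $n_k=\hat y_k-y_k$ and $e_k=\zeta_k-\hat\zeta_k$. Then $n_0=\delta y_1$, $e_0=0$, and for $k\ge1$,
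\[
n_k=\tfrac12(n_{k-1}+\delta^2y_{k+1}),\qquad e_k=\tfrac12(e_{k-1}-\delta^2\zeta_{k+1}),
\]
with $\delta^2\zeta_{k+1}=(\delta^2z_{k+1}-A\delta^2x_{k+1})+A\delta^2x_k$. Define $\sigma_1,\sigma_2,\sigma_3\ge0$ by
\[
\sigma_1^2=\sum_{k\ge2}\|\delta^2z_k-A\delta^2x_k\|^2,\qquad
\sigma_2^2=\sum_{k\ge2}\|\delta^2y_k\|_Q^2,\qquad
\sigma_3^2=\sum_{k\ge1}\|A\delta^2x_k\|^2 .
\]
Since $\delta^2x_1=\delta x_1$, Lemma~\ref{lem:lag} gives $\sigma_1^2+\sigma_2^2\le r^2$ and $\sigma_3^2+\|\delta y_1\|_Q^2\le6r^2$. Apply the convexity of squared seminorms to the two recursions and sum over $k$. This gives
\[
\sum_{k\ge1}\|n_k\|_Q^2\le\|\delta y_1\|_Q^2+\sigma_2^2,\qquad
\sum_{k\ge1}\|e_k\|^2\le\sum_{k\ge1}\|\delta^2\zeta_{k+1}\|^2\le(\sigma_1+\sigma_3)^2 .
\]
The total is at most $(7+2\sqrt6)r^2<12r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D_k=\hat w_k-W_k$, so that $D_0=0$. Applying \eqref{mono} to \eqref{hpe} and \eqref{optP} gives $\ip{D_k+E_k}{M\delta D_k}\le\eps_k$. Equivalently,
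\begin{equation}\label{compare}
\|D_k\|^2+\|\delta D_k+E_k\|^2\le\|D_{k-1}\|^2+\|E_k\|^2+2\eps_k .
\end{equation}
Summing and using Lemma~\ref{lem:avg}, we obtain
\[
\sup_k\|D_k\|\le4r,\qquad\sum_{k\ge1}\|\delta D_k+E_k\|^2\le16r^2 .
\]
We have $w_k-\hat w_k=(0,0,h_k)$ with $h_k=z_k-\hat\zeta_k$. Here $h_0=0$ and
\[
2h_k-h_{k-1}=\delta z_k-(\delta z_{k+1}-A\delta x_{k+1}).
\]
The right side has norm at most $(1+\sqrt2)r$, so by induction $\|h_k\|\le(1+\sqrt2)r$. Hence $\|w_k-W_k\|\le(5+\sqrt2)r\le7r$.

Finally, $h_k=A\delta x_k+e_k$, and so
\[
\delta w_k-\delta W_k=(\delta D_k+E_k)-(0,n_k,e_{k-1})+(0,0,A\delta^2x_k).
\]
The three sequences on the right have $\ell_2$ norms at most $4r$, $\sqrt{12}\,r$, and $\sqrt6\,r$. These add up to at most $10r$.
\end{proof}

\begin{remark}
The first bound is optimal up to its constant. On $\R$, take $f=0$, $g=\iota_{\{0\}}$, the constraint $x-y=0$, $\lambda=1$, $P=Q=0$, and $(x_0,z_0)=(1,0)$. Then $(x_1,z_1)=(0,0)$ and $(X_1,Z_1)=(\frac12,\frac12)$, so $\|w_1-W_1\|=r/\sqrt2$.
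\end{remark}

\subsection{Iteration counts}
By \eqref{opt} and \eqref{optP}, the step length controls the violation of the optimality conditions, and it is a standard stopping criterion. In the setting of Theorem~\ref{thm:main} with $r>0$, let $K(\eps)$ be the first $k$ with $\|\delta w_k\|\le\eps r$, and let $K'(\eps)$ be the first $k$ with $\|\delta W_k\|\le\eps r$. Here and below, a count is $\infty$ if its condition is never met.

\begin{corollary}\label{cor:res}
For every problem, every starting point with $r>0$, and all $\eps,\eta>0$,
\[
K(\eps+\eta)\le K'(\eps)+100\eta^{-2},\qquad K'(\eps+\eta)\le K(\eps)+100\eta^{-2}.
\]
\end{corollary}
\begin{proof}
Inequality \eqref{compare} holds for the difference of any two PMM runs, with $E_k=0$ and $\eps_k=0$. So PMM is nonexpansive, and its step lengths are nonincreasing too. Every $k$ with $K'(\eps)\le k<K(\eps+\eta)$ therefore has $\|\delta w_k-\delta W_k\|>\eta r$. By Theorem~\ref{thm:main}, there are at most $100\eta^{-2}$ such $k$. The other inequality is symmetric.
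\end{proof}

To treat the distance to the solution set, we need one more lemma.

\begin{lemma}\label{lem:step}
If $w_0=W_0$, then $\|\delta w_1\|\le3\|\delta W_1\|$. If also $\cW\ne\emptyset$ and $n\ge1$, then $\|\delta w_{n+1}\|$ and $\|\delta W_{n+1}\|$ are at most $\dist(w_0,\cW)/\sqrt n$.
\end{lemma}
\begin{proof}
Let $\bar w=w_1-W_1$. Add the monotonicity inequalities for $\partial f$ and $\partial g$ between \eqref{opt} and \eqref{optP} at $k=1$, and use $B\bar y=\bar z-A\bar x$. The result is
\[
\|\bar w\|^2\le\ip{A\bar x}{\bar z}+\ip{A\delta X_1}{\bar z}\le\tfrac12\|\bar w\|^2+\|\delta W_1\|\,\|\bar w\|.
\]
Thus $\|\bar w\|\le2\|\delta W_1\|$, which proves the first claim.

A saddle point is a constant run of both methods. With $d=\dist(w_0,\cW)$, \eqref{compare} and \eqref{energy} thus give $\sum_{k\ge1}\|\delta W_k\|^2\le d^2$ and $\sum_{k\ge1}[\delta w_k]^2\le d^2$. For $k\ge2$, the inequality $\ip{\delta x_k}{\delta a_k}\ge0$ implies $2\ip{A\delta x_k}{\delta z_k}\le\|\delta x_{k-1}\|_P^2-\|\delta x_k\|_P^2$. Hence
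\[
\sum_{k\ge2}\|\delta w_k\|^2\le\|\delta x_1\|_P^2+\sum_{k\ge2}[\delta w_k]^2\le d^2 .
\]
The second claim follows because step lengths are nonincreasing.
\end{proof}

Suppose that $\cW\ne\emptyset$. Let $\Omega$ be the whole space or a ball centered at a saddle point, so that both methods preserve $\Omega$. Let $N(\eps)$ be the least $n$ such that $\dist(w_n,\cW)\le\eps\dist(w_0,\cW)$ for all ADM runs that start in $\Omega$. Define $N'(\eps)$ in the same way for PMM.

\begin{corollary}\label{cor:dist}
For all $\eps,\eta>0$,
\[
N(\eps+\eta)\le N'(\eps)+\lceil49\eta^{-2}\rceil,\qquad N'(\eps+\eta)\le N(\eps)+\lceil441\eta^{-2}\rceil .
\]
\end{corollary}
\begin{proof}
Let $d=\dist(w_0,\cW)$. Run ADM for $n=\lceil49\eta^{-2}\rceil$ steps, and then run both methods from $w_n$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:step}, they stay within $7d/\sqrt n\le\eta d$ of each other. After $N'(\eps)$ further steps, PMM is within $\eps d$ of $\cW$. For the second inequality, run PMM first; the two methods then stay within $21d/\sqrt n$.
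\end{proof}

\begin{remark}\label{rem:half}
Since $N'(\frac14)\le2N'(\frac12)$, we get $N(\frac12)\le2N'(\frac12)+784$. Likewise $N'(\frac12)\le2N(\frac12)+7056$. So the two \emph{halving times} agree up to an absolute factor. At high accuracy, where $\eta^{-2}$ is large, one can use this together with $N(\eps)\le N(\frac12)\lceil\log_2(1/\eps)\rceil$.
\end{remark}

\subsection{Example: two lines}\label{sec:lines}
From now on we often use the special case
\begin{equation}\tag{P2}\label{P2}
\Min_{x,y}\ F(x)+G(y)\quad\text{subject to}\quad x-y=0,
\end{equation}
with $P=Q=0$. Up to a sign, it is the master problem to which \cite{YY} reduces the classical ADM. Assumption~\ref{as:sub} holds automatically, and the state is $w=(x,z)$, with $\|w\|^2=\lambda^{-1}\|x\|^2+\lambda\|z\|^2$. The two methods read
\begin{align}
\text{ADM:}&& -z_k&\in\partial F(x_k), & z_k-\lambda^{-1}\delta x_k&\in\partial G(x_k-\lambda\delta z_k),\label{adm2}\\
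\text{PMM:}&& -Z_k-\lambda^{-1}\delta X_k&\in\partial F(X_k), & Z_k&\in\partial G(X_k-\lambda\delta Z_k).\label{pmm2}
\end{align}

We show that the proximal term in \eqref{joint} cannot be multiplied by any weight $\omega\ge0$ other than $1$. Let $e,e'\in\R^2$ be unit vectors with $\ip{e}{e'}=\theta\in(0,1)$. Let $F$ and $G$ be the indicators of the lines $\R e$ and $(e')^\perp$. Take $\lambda=1$ and start at $(e,0)$. PMM with weight $\omega$ has $X_k=p_ke$ and $Z_k=q_ke'$, where
\[
\omega\,\delta p_k=-\theta q_k,\qquad \delta q_k=\theta p_k .
\]
For $\omega=0$, which is ALM, $p_k=0$ for all $k\ge1$. For $\omega>0$, we have $p_k=\operatorname{Re}\,(1-i\theta/\sqrt\omega)^{-k}$, which tends to $\cos(t/\sqrt\omega)$ as $\theta\to0$ and $k\theta\to t$. Lemma~\ref{lem:step} gives $r\le3\theta$, so by Theorem~\ref{thm:main} the ADM iterate $x_k$ tends to $(\cos t)e$. For $\omega\ne1$, it follows that $\sup_k\|x_k-X_k\|/r\to\infty$.

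\subsection{Example: monotone operators}
The recursions \eqref{adm2} and \eqref{pmm2} make sense for maximal monotone operators, but Theorem~\ref{thm:main} is then false with any constant. Identify $\R^2$ with $\mathbb C$ and let $\lambda=1$. Replace $\partial F$ and $\partial G$ by multiplication by $i\alpha$ and by $i$, where $\alpha=\theta-(1+\theta)^{-1}$ and $\theta>0$ is small. Then
\[
X_k=(1+i\theta)^{-k},\qquad Z_k=iX_k/(1+\theta)
\]
solves \eqref{pmm2}. Start ADM at the same point. Lemma~\ref{lem:step} uses only monotonicity, so $r=O(\theta)$ and $x_1=1+O(\theta)$. For $k\ge2$, \eqref{adm2} gives $x_k=x_{k-1}/(1+i\theta')$ with
\[
\theta'=\frac{1+\alpha}{1-\alpha}=\frac{\theta(2+\theta)}{2-\theta^2}=\theta+\frac{\theta^2}2+O(\theta^3).
\]
At $k=\lceil\theta^{-2}\rceil$, we have $|X_k|\to e^{-1/2}$ and $x_k/X_k\to e^{-i/2}$ as $\theta\to0$. The two runs thus separate by a fixed distance although $r\to0$. The step of the proof that has no counterpart here is Jensen's inequality in Lemma~\ref{lem:avg}.

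\section{The primal-dual algorithm on the saddle-point problem}\label{sec:cp}
Consider $\min_x\max_\zeta\ f(x)+\ip{Ax}{\zeta}-g^*(\zeta)$, and let $\tau,\sigma>0$ satisfy $\tau\sigma\|A\|^2\le1$. With $x_{-1}=x_0$, the Chambolle--Pock algorithm \cite{CP11} is
\begin{equation}\label{cp}
\zeta_k=\prox_{\sigma g^*}\big(\zeta_{k-1}+\sigma A(2x_{k-1}-x_{k-2})\big),\qquad x_k=\prox_{\tau f}(x_{k-1}-\tau A^*\zeta_k).
\end{equation}
The proximal point method solves the coupled system
\begin{equation}\label{ppm}
Z_k=\prox_{\sigma g^*}(Z_{k-1}+\sigma AX_k),\qquad X_k=\prox_{\tau f}(X_{k-1}-\tau A^*Z_k).
\end{equation}

\begin{corollary}
Use the norm $\|(x,\zeta)\|^2=\tau^{-1}\|x\|^2+\sigma^{-1}\|\zeta\|^2$. If \eqref{cp} and \eqref{ppm} start at the same point, then
\[
\sup_k\|(x_k,\zeta_k)-(X_k,Z_k)\|\le24\,\|(X_1,Z_1)-(X_0,Z_0)\| .
\]
\end{corollary}
\begin{proof}
Take $B=-I$, $b=0$, $\lambda=\sigma^{-1}$, $Q=0$, and $P=\tau^{-1}I-\sigma A^*A$. Then $S=\tau^{-1}I$, and all subproblems are strongly convex. The optimality conditions of Algorithm~\ref{alg:pmm} are \eqref{ppm}. Those of Algorithm~\ref{alg:adm} are \eqref{cp}, with $\zeta_k=z_k-\sigma A\delta x_k$. Also $\sigma^{-1}\|z_k-\zeta_k\|^2\le\tau^{-1}\|\delta x_k\|^2\le r^2$. Theorem~\ref{thm:main} thus bounds the distance by $8r$, and Lemma~\ref{lem:step} completes the proof.
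\end{proof}

\section{Approximate equivalence of RPRS and relaxed PMM}\label{sec:rprs}
Consider \eqref{P2}, scaled so that $\lambda=1$. For a relaxation parameter $\gamma$, RPRS is
\begin{equation}\label{rprs}
x_k=\prox_F(s_k),\qquad y_k=\prox_G(2x_k-s_k),\qquad s_{k+1}=s_k+\gamma(y_k-x_k).
\end{equation}
It is the operator form of the relaxed ADM of \cite{EB92}. Put $w_k=(x_k,x_k-s_k)$; for $\gamma=1$ this is a run of \eqref{adm2}. Let $J$ be one step of \eqref{pmm2}, that is, the resolvent of the operator $(x,z)\mapsto(\partial F(x)+z,\ \partial G^*(z)-x)$.

\begin{theorem}[RPRS follows relaxed PMM]\label{thm:rprs}
Let $\gamma\in(0,2)$, $W_0=w_0$, and $W_{k+1}=W_k+\gamma(JW_k-W_k)$. Then
\[
\sup_k\|w_k-W_k\|\le L_\gamma\|x_0-y_0\|,
\]
where $L_\gamma$ depends only on $\gamma$.
\end{theorem}
\begin{proof}
Let $r=\|x_0-y_0\|$. All implied constants depend only on $\gamma$. Put
\[
a_k=s_k-x_k\in\partial F(x_k),\qquad c_k=2x_k-s_k-y_k\in\partial G(y_k),\qquad \rho_k=x_k-y_k=a_k+c_k,
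\]
and define $m_{k,l}$ by \eqref{mkl} for $k,l\ge0$. Let $\Delta$ be the forward difference, so $\Delta s=-\gamma\rho$. Call a sequence \emph{small} if its $\ell_2$ norm is $O(r)$. Write $\equiv$ for equality up to $\Delta$ of a small sequence. Fixed polynomials in $\Delta$ preserve both notions.

\emph{Part 1: estimates.} The difference of two runs of \eqref{rprs} satisfies
\[
\|\bar s_k\|^2-\|\bar s_{k+1}\|^2=2\gamma\big(\ip{\bar x_k}{\bar a_k}+\ip{\bar y_k}{\bar c_k}\big)+\gamma(2-\gamma)\|\bar\rho_k\|^2 .
\]
Applied to shifts, this shows that $\|\rho_k\|\le r$, that $\Delta\rho$ is small, and that $\sum_km_{k,k+j}=O(j^2r^2)$. The first differences of $x,a,y,c$ are $O(r)$, because proximal maps are nonexpansive. The parallelogram identity in Lemma~\ref{lem:lag} gives
\[
\|\Delta^2x_k\|^2+\|\Delta^2a_k\|^2\le\|\Delta^2s_k\|^2+2m_{k,k+2}.
\]
So the second differences of $x$, $a$, $y=x-\rho$, and $c=\rho-a$ are small, and their third differences are $\equiv0$.

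Let $d=\Delta/\gamma-\Delta^2/\gamma^2$. Multiplying the identity $(\gamma+\Delta)\rho=-\Delta(x-c)$ by $(\gamma-\Delta)/\gamma^2$ gives $\rho\equiv-d(x-c)$. Therefore
\begin{equation}\label{cong}
a\equiv-(1-d)c-dx,\qquad y\equiv(1+d)x-dc .
\end{equation}

\emph{Part 2: averaging.} An \emph{average} is a polynomial $\sum_{j\ge0}\pi_j(1+\Delta)^j$, where $(\pi_j)$ is a finitely supported probability distribution. We claim that there are averages $\phi_0,\phi_1,\phi_2$, depending only on $\gamma$, with
\[
\phi_1=\phi_0(1-d),\qquad \phi_2=\phi_0(1-d+d^2)\pmod{\Delta^3}.
\]
Indeed, an average with mean $m$ and variance $\sigma^2$ equals $1+m\Delta+\frac12(\sigma^2+m^2-m)\Delta^2$ modulo $\Delta^3$. Multiplying by a fixed polynomial with constant term $1$ adds fixed constants to $m$ and $\sigma^2$. Every pair with $m>0$ and $\frac14\le\sigma^2\le m^2$ is attained, by mixing the distributions with mean $m$ on $\{\lfloor m\rfloor,\lceil m\rceil\}$ and on $\{0,\lceil2m\rceil\}$. So it suffices to choose $\phi_0$ with $m=\sigma^2$ large.

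Set $\tilde x=\phi_0x$, $\tilde a=\phi_0a$, $\tilde c=\phi_1c$, and $\tilde y=\phi_2y$. Let $\tilde w=(\tilde x,\tilde c)$ and $\tilde\rho=(\tilde a+\tilde c,\ \tilde y-\tilde x)$. By \eqref{cong}, $\tilde\rho\equiv-d\tilde w$. Since $(\gamma+\Delta)d=\Delta-\Delta^3/\gamma^2$, there is a small sequence $E$ with $(\gamma+\Delta)\tilde\rho+\Delta\tilde w=\Delta E$. Thus $\hat w=\tilde w+\tilde\rho-E$ satisfies
\[
\hat w_{k+1}=\hat w_k-\gamma\tilde\rho_k,\qquad \sup_k\|\hat w_k-w_k\|=O(r).
\]

Let $\eps_k$ be the sum of the Fenchel--Young gaps
\[
F(\tilde x_k)+F^*(\tilde a_k)-\ip{\tilde x_k}{\tilde a_k}\qquad\text{and}\qquad G(\tilde y_k)+G^*(\tilde c_k)-\ip{\tilde y_k}{\tilde c_k}.
\]
Each gap is convex in each argument separately, and the gaps at $(x_j,a_l)$ and $(y_j,c_l)$ are at most $m_{j,l}$. The averages have finite support, so $\sum_k\eps_k=O(r^2)$.

\emph{Part 3: comparison.} Let $D_k=\hat w_k-W_k$ and $t_k=\tilde\rho_k-(W_k-JW_k)$. Then $D_{k+1}=D_k-\gamma t_k$. As in \eqref{mono}, $\ip{\tilde w_k-JW_k}{t_k}\ge-\eps_k$. Since $\tilde w_k-JW_k=D_k-t_k+E_k$,
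\[
\|D_{k+1}\|^2-\|D_k\|^2\le2\gamma\eps_k+2\gamma\ip{E_k}{t_k}-\gamma(2-\gamma)\|t_k\|^2\le2\gamma\eps_k+\frac{\gamma}{2-\gamma}\|E_k\|^2 .
\]
Summing, and using $\|D_0\|=O(r)$, we get $\sup_k\|D_k\|=O(r)$.
\end{proof}

\begin{remark}
The theorem fails at $\gamma=2$. For the two lines of section~\ref{sec:lines} with $s_0=e$, we have $r=\theta$, $x_k=\cos(2k\arcsin\theta)\,e$, and $X_k=\cos(2k\arctan\theta)\,e$. The frequencies differ, so the averages of $\|x_k-X_k\|^2$ over $k$ tend to $1$.
\end{remark}

\section{Application: the twelve ways to apply ADM}\label{sec:twelve}
Consider the finite-dimensional problem
\[
\Min_\xi\ u(\xi)+v(C\xi).
\]
Assume that $C$ is invertible and that a saddle point exists. The three primal formulations in \cite{YY} have the following master problems \eqref{P2}, where $\mu>0$ is a parameter:
\begin{align*}
\text{I:}&& F&=u\circ C^{-1}, & G&=v;\\
\text{II:}&& F&=u, & G&=v\circ C;\\
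\text{III:}&& F&=\iota_{\{(C\xi,\mu\xi)\}}, & G(y,y')&=v(y)+u(y'/\mu).
\end{align*}
Each can be used in primal or dual form and in either update order, which gives twelve algorithms. We compare their halving times $N(\frac12)$, with $\Omega$ the whole state space. Let $N_i$ be the halving time of \eqref{adm2} on formulation $i$.

\begin{theorem}[Three complexity classes]\label{thm:twelve}\
\begin{enumerate}
\item The four algorithms of a formulation, with corresponding parameters, have the same halving time as PMM on that formulation, up to an absolute factor.
\item Suppose that $\|C\|,\|C^{-1}\|\le\kappa$. With a common $\lambda$ and with $\mu=1$, we have $N_i\le L_\kappa N_j^2$ for all $i,j$, where $L_\kappa$ depends only on $\kappa$.
\item Fix a formulation $i$ and $h\in(0,1)$. For small $\eps>0$ there are equality-constrained convex quadratic problems on $\R^8$, with $\|C-I\|\le h+\eps$, on which $N_i=O(\eps^{-1})$ for $\lambda=\mu=1$, while $N_j>\eps^{-2}$ for both $j\ne i$ and all $\lambda,\mu>0$.
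\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Scale so that $\lambda=1$. By \cite[Theorem 1]{YY}, ADM on the dual generates the same states as ADM on the primal, with the two components exchanged. With the updates in the opposite order, ADM has state $(y,z)$ and reads
\[
z_k\in\partial G(y_k),\qquad -z_k-\delta y_k\in\partial F(y_k+\delta z_k).
\]
Invert the subdifferentials and apply the isometry $(y,z)\mapsto(z,-y)$. This recursion becomes \eqref{adm2} for the pair $(G^*,F^*(-\,\cdot))$. The same isometry turns \eqref{pmm2} for $(F,G)$ into \eqref{pmm2} for that pair. Hence Theorem~\ref{thm:main} and Remark~\ref{rem:half} relate all four algorithms to the same PMM.

\emph{Part 2.} Again let $\lambda=1$. Write $\asymp$ for equality up to factors that depend only on $\kappa$. Let $r(w)$ be the length of the ADM step from $w$, and let $\Gamma_i=\sup_{w\notin\cW}\dist(w,\cW)/r(w)$. Steps do not grow, so $\Gamma_i\le2N_i$. Lemma~\ref{lem:step} gives $N_i\le\lceil4\Gamma_i^2\rceil$. It remains to show that $1+\Gamma_i\asymp1+\Gamma_j$.

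We first claim that
\[
r(x,z)\asymp\dist((x,-z),\gph\partial F)+\dist((x,z),\gph\partial G).
\]
The two graph points in \eqref{adm2} show that the right side is at most $3r$. Conversely, $y_1=\prox_G(x+z)$ and $x_1=\prox_F(y_1-z)$. By nonexpansiveness, $\|y_1-x\|$ and $\|x_1-x\|$ are at most three times the right side. Since $\delta z_1=x_1-y_1$, the claim follows.

Now let $\rho(\xi,\nu)=\dist((\xi,-C^*\nu),\gph\partial u)+\dist((C\xi,\nu),\gph\partial v)$. Parametrize the states of I, II, and III, respectively, as
\[
(C\xi,\ \nu),\qquad(\xi,\ C^*\nu),\qquad\big((C\xi+t,\xi),\ (\nu,-C^*\nu+t')\big),
\]
and set $t=t'=0$ for I and II. In each case the chain rule for the invertible map $C$ gives
\[
r(w)\asymp\rho(\xi,\nu)+\|(t,t')\|,\qquad
\dist(w,\cW)\asymp\dist((\xi,\nu),\rho^{-1}(0))+\|(t,t')\| .
\]
Hence $1+\Gamma_i\asymp1+\sup_{\rho>0}\dist(\cdot,\rho^{-1}(0))/\rho$, which does not depend on $i$.

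\emph{Part 3.} Let $\Pi=\operatorname{diag}(0,1)$, $e=(1,0)$, and $\alpha,\beta\in\{0,\pm h\}$. Let $U$ and $V$ be the positive definite square roots of $\big(\begin{smallmatrix}1&\alpha\\\alpha&1\end{smallmatrix}\big)$ and $\big(\begin{smallmatrix}1&\beta\\\beta&1\end{smallmatrix}\big)$. On $\R^2\times\R^2$, define
\[
u(p,p')=\frac\eps2\ip{\Pi p}{p}+\iota_{\{0\}}(p'),\qquad v(t,t')=\iota_{\{0\}}(t'),\qquad C=\begin{pmatrix}U&0\\ \eps I&V\end{pmatrix}.
\]
Then $\|C-I\|\le h+\eps$. In each formulation, $\cW=\{0\}$ and the ADM map is linear. For $k\ge1$, and with $\zeta_k=z_k-\lambda^{-1}\delta x_k$, the inclusions \eqref{adm2} allow us to write
\begin{align*}
\text{I:}\quad&x_k=C(p_k,0),\quad \zeta_k=(0,q_k);\\
\text{II:}\quad&x_k=(p_k,0),\quad \zeta_k=C^*(0,q_k);\\
\text{III:}\quad&x_k=(C\xi_k,\mu\xi_k),\quad z_k=(\nu_k,-\mu^{-1}C^*\nu_k),\quad \xi_k=(p_k,p_k'),\quad\nu_k=(q_k',q_k).
\end{align*}
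In III they also give $q'_k=\lambda^{-1}U\delta p_k$ and $p'_k=-\lambda\mu^{-2}V\delta q_k$ for $k\ge2$. For $k\ge3$, the remaining conditions in \eqref{adm2} are, with the index omitted,
\begin{align*}
\text{I:}\quad&\lambda^{-1}(U^2+\eps^2I)\delta p+\eps q=-\eps\Pi p, &\lambda\delta q&=\eps(p-\delta^2p);\\
\text{II:}\quad&\lambda^{-1}\delta p+\eps q=-\eps\Pi p, &\lambda(V^2+\eps^2I)\delta q&=\eps(p-\delta^2p);\\
\text{III:}\quad&\lambda^{-1}(U^2+\mu^2I)\delta p+\eps q=-\eps\Pi\tilde p, &\lambda(I+\mu^{-2}V^2)\delta q&=\eps p,
\end{align*}
where $\tilde p=p+\mu^{-2}(U^2\delta^2p+\lambda\eps\delta q)$. Conversely, solutions of these equations give runs. Call I \emph{undamped} if $\alpha=0$, II undamped if $\beta=0$, and III undamped if $\alpha+\beta=0$.

\emph{An undamped formulation is slow.} Take the complex sequence $p_k=(1+i\theta)^{-k}e$, for which $\delta p=-i\theta p$ and $\Pi p=0$. Choose $q$ so that the left side of the first equation vanishes. Its right side vanishes too, since in III we get $\tilde p=p-\delta^2p$. In I and II, the second equation holds with $\theta=\eps$. In III,
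\[
(\mu^2I+V^2)(\mu^2I+U^2)=\big((1+\mu^2)^2-\alpha^2\big)I,
\]
so it holds with $\theta^2=\eps^2\mu^2/((1+\mu^2)^2-\alpha^2)\le\eps^2$. For all $\lambda$ and $\mu$, the ADM map thus has an eigenvalue of modulus at least $(1+\eps^2)^{-1/2}$. For $n\le\eps^{-2}$, its $n$th power has norm at least $\exp(-\frac12)>\frac12$.

\emph{Any other formulation is fast.} Let $\lambda=\mu=1$ and $\|w_0\|\le1$. By nonexpansiveness, $(p_k,q_k)$ is bounded uniformly in $k$ and in small $\eps$. The equations then give $\delta p_k,\delta q_k=O(\eps)$ for $k\ge3$. Substituting this back, we get for $k\ge4$
\[
S_1\delta p_k=-\eps(\Pi p_k+q_k)+O(\eps^2),\qquad S_2\delta q_k=\eps p_k+O(\eps^2),
\]
where $(S_1,S_2)$ is $(U^2,I)$, $(I,V^2)$, or $(I+U^2,I+V^2)$, respectively. This is the implicit Euler scheme, with step $\eps$ and local error $O(\eps^2)$, for the linear system
\[
S_1\dot p=-\Pi p-q,\qquad S_2\dot q=p .
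\]
Along this system, $\frac12(\|p\|_{S_1}^2+\|q\|_{S_2}^2)$ has derivative $-\ip{\Pi p}{p}$. So no eigenvalue has positive real part. An eigenvector with eigenvalue $i\omega$, $\omega\in\R$, must have $p\ne0$, $\Pi p=0$, and $\omega^2S_2S_1p=p$. Then $e$ is an eigenvector of $S_2S_1$. The second coordinate of $S_2S_1e$ is $\alpha$, $\beta$, or $2(\alpha+\beta)$, respectively, so this happens only in the undamped case. The system is therefore exponentially stable.

The state $w_n$ is a linear function of $(p_n,q_n,p_{n-1},q_{n-1})$ with bounded coefficients. By the convergence of Euler's method on a fixed interval $[0,\tau]$,
\[
\|w_{\lceil\tau/\eps\rceil}\|\le L\exp(-\tau/L)+O_\tau(\eps),
\]
where $L$ depends only on $h$. Choosing $\tau$ large and then $\eps$ small shows that the halving time is $O(\eps^{-1})$.

The choices $(\alpha,\beta)=(0,h)$, $(h,0)$, and $(h,-h)$ make exactly one formulation undamped, namely I, II, and III in turn. Take the direct sum of the two problems in which a formulation $j\ne i$ is undamped. The halving time of the direct sum is the larger of the two halving times, which proves Part 3.
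\end{proof}

\begin{remark}
Formulations I and II coincide when $C=I$. Yet either can be quadratically faster than the other for $C$ arbitrarily close to $I$, and tuning the parameters does not close the gap. So the formulation can matter a great deal for the iteration count. Within a formulation, dualizing, reordering, and even solving the joint subproblem \eqref{joint} exactly change the halving time by at most an absolute factor.
\end{remark}

\end{document}
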